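# A SHORT PROOF OF EIGENVALUE BOUNDS FOR DOUBLE SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Beik–Benzi theorem on the exact block diagonal preconditioner for nonsingular symmetric double saddle point matrices with a positive definite leading block and two zero diagonal blocks. One sign change and one block determinant give the whole characteristic polynomial. They also show that two interval endpoints, excluded in the manuscript version of the theorem, are always eigenvalues. The same approach handles two block triangular preconditioners, for which the last diagonal block may be negative semidefinite. Two bounds stated for them in the manuscript are false; we give a counterexample and prove sharp replacements.

**Key words.** double saddle point problems, block preconditioning, Schur complement, eigenvalue bounds

**AMS subject classifications.** 65F08, 65F10, 15A18

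## 1. Introduction.

This note concerns preconditioners for linear systems with coefficient matrix

$$
\mathscr A=\begin{bmatrix}A&B^T&C^T\\ B&0&0\\ C&0&-D\end{bmatrix},
\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times n}$ and $D\in\mathbb R^{p\times p}$. The symbols $\succ$ and $\succeq$ denote the positive definite and semidefinite orderings of symmetric matrices. All our results assume that

$$
A\succ0,\qquad D\succeq0,\qquad \mathscr A\ \text{is nonsingular}.
\tag{1.2}
$$

These are also standing assumptions of Beik and Benzi [1]; for the last one, see the end of [1, Sect. 2].

We take the main theorem of [1] to be Theorem 4.1, which locates, counts and pairs the eigenvalues for a block diagonal preconditioner when $D=0$. We also treat its companions for block triangular preconditioners, Theorems 4.4 and 4.6–4.8. The Uzawa-type iterations of [1] are not considered. Numbering and corrections refer to the manuscript version of [1], whose statements we have not compared with those of the journal version.

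The proof of [1, Thm. 4.1] eliminates two components of an eigenvector, estimates two Rayleigh quotients, and counts eigenvalues using the inertia of saddle point matrices and Sylvester's law. Two points need further argument: the estimates give only non-strict outer bounds, and the second root of the resulting scalar quadratic is not shown to be an eigenvalue. The triangular preconditioners then receive separate proofs.

More recently, Bradley and Greif [4] have surveyed matrices of the form (1.1). Bergamaschi and Bergamaschi [2] have analyzed exact and inexact block diagonal preconditioners for any number of blocks, using Rayleigh quotients and the zeros of rational functions. In the present setting, the inclusion in [2, Sect. 5.1.1] bounds the negative eigenvalues and places the positive ones in $[1,2]$. It does not give the gap above $1$, the strict bound $2$, the counts or the pairing.

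Our proof uses no Rayleigh quotient estimates, inertia theorems or singular value decomposition. Its only tool beyond elementary linear algebra is Schur's formula [6, Sect. 0.8.5]:

$$
\det\begin{bmatrix}X&Y\\ Z&T\end{bmatrix}=\det X\,\det(T-ZX^{-1}Y)\qquad(X\text{ nonsingular}).
\tag{1.3}
$$

The bounds, counts and pairing are read off from one factored polynomial. Theorems 4.4 and 4.6 of [1] then require one further block multiplication.

The ingredients are classical, and our contribution is their combination. The quadratic relation between the spectra of a saddle point matrix and its Schur complement appears in Fischer, Ramage, Silvester and Wathen [5]. The factorization in section 3.2 is the one behind the preconditioners of Murphy, Golub and Wathen [8] and Ipsen [7]. The sign change in section 2, and the relation between Jacobi and Gauss–Seidel eigenvalues underlying Theorem 3.4, belong to the theory of two-cyclic matrices [9]. Beik and Benzi obtain the same spectral symmetry through singular values in the proof of [1, Thm. 4.4], but do not use it for Theorem 4.1. That the preconditioner retains the block diagonal part of the full Schur complement is noted in [2, Sect. 3.1].

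Three statements of [1] cannot be proved as printed.

- In Theorem 4.1 the two intervals must be closed at their inner endpoints. With this correction we prove every assertion of the theorem, and determine all multiplicities.
- The gap around $1$ in Theorem 4.7 is false, although its inclusion in $(0,2)$ holds.
- The inclusion in Theorem 4.8 is false.

Section 2 contains the single lemma we need. Section 3.1 proves the main theorem, and section 3.2 treats the triangular preconditioners. The counterexample is in section 4, and section 5 concludes.

## 2. The Schur complement.

Set $q=m+p$ and

$$
K=\begin{bmatrix}B\\ C\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\0&D\end{bmatrix},\qquad\text{so that}\qquad \mathscr A=\begin{bmatrix}A&K^T\\K&-E\end{bmatrix}.
$$

Write $S_B=BA^{-1}B^T$, $S_C=CA^{-1}C^T$, $\tilde S_C=D+S_C$ and $F=BA^{-1}C^T$. The (negative) Schur complement and its block diagonal part are

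$$
S=E+KA^{-1}K^T=\begin{bmatrix}S_B&F\\F^T&\tilde S_C\end{bmatrix},\qquad W=\begin{bmatrix}S_B&0\\0&\tilde S_C\end{bmatrix}.
$$

**Lemma 2.1.** *Under (1.2), $S\succ0$ and $W\succ0$. The eigenvalues $\mu_1\le\dots\le\mu_q$ of $W^{-1}S$ lie in $(0,2)$ and are symmetric about $1$, multiplicities included.*

*Proof.* Clearly $S\succeq0$, and $\det A\,\det(-S)=\det\mathscr A\ne0$ by (1.3). Hence $S\succ0$, and so $W\succ0$. The eigenvalues are real and positive, since $Sv=\mu Wv$ with $v\neq 0$ gives $\mu=v^*Sv/v^*Wv$.

The matrix $J=\operatorname{diag}(I_m,-I_p)=J^{-1}$ commutes with $W$, and $JSJ=2W-S$. Therefore

$$
J(W^{-1}S)J^{-1}=2I-W^{-1}S.
$$

Thus $\mu\mapsto2-\mu$ permutes the eigenvalues. As they are all positive, they are all less than $2$. □

The rank and kernel hypotheses in [1, Sect. 4] amount to $W\succ0$, so they need not be assumed separately.

## 3. Spectra of the preconditioned matrices.

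We write $\chi_M(\lambda)=\det(\lambda I-M)$. It suffices to verify an identity for $\chi_M$ when $\lambda\ne1$.

**3.1. The block diagonal preconditioner.** Let $D=0$ and

$$
\mathscr P_D=\operatorname{diag}(A,S_B,S_C)=\operatorname{diag}(A,W).
$$

Here $S=KA^{-1}K^T\succ0$, which forces $n\ge q$. As in [1], define

$$
\gamma_*=\min\frac{x^T(B^TS_B^{-1}B+C^TS_C^{-1}C)x}{x^TAx}=\min\frac{x^TK^TW^{-1}Kx}{x^TAx},
\tag{3.1}
$$

where $x$ ranges over the first blocks of those real eigenvectors of $\mathscr P_D^{-1}\mathscr A$ for which $Kx\ne0$.

**Theorem 3.1.** *Assume (1.2) and $D=0$. Then*

$$
\chi_{\mathscr P_D^{-1}\mathscr A}(\lambda)=(\lambda-1)^{n-q}\prod_{j=1}^q(\lambda^2-\lambda-\mu_j)
\tag{3.2}
$$

*and $\gamma_*=\mu_1>0$. Consequently,*

$$
\sigma(\mathscr P_D^{-1}\mathscr A)\subset\left(-1,\frac{1-\sqrt{1+4\gamma_*}}2\right]\cup\{1\}\cup\left[\frac{1+\sqrt{1+4\gamma_*}}2,\,2\right).
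\tag{3.3}
$$

*The three sets contain $q$, $n-q$ and $q$ eigenvalues, respectively, so $m+p$ eigenvalues are negative and $n$ are positive. Both closed endpoints are eigenvalues. If $\lambda\ne1$ is an eigenvalue, then so is $1-\lambda$, with the same multiplicity.*

*Proof.* By (1.3),

$$
\chi_{\mathscr P_D^{-1}\mathscr A}(\lambda)
=\det\begin{bmatrix}(\lambda-1)I&-A^{-1}K^T\\-W^{-1}K&\lambda I\end{bmatrix}
=(\lambda-1)^{n-q}\det\big(\lambda(\lambda-1)I-W^{-1}S\big),
$$

which is (3.2). The roots $\frac12\big(1\pm\sqrt{1+4\mu_j}\big)$ of the $j$th quadratic factor add up to $1$. Since $0<\mu_j<2$, one lies in $(-1,0)$ and the other in $(1,2)$. The innermost pair comes from $\mu_1$. This proves all the assertions with $\mu_1$ in place of $\gamma_*$.

To identify $\gamma_*$, let $(x;w)$ be a real eigenvector for an eigenvalue $\lambda$, so that $K^Tw=(\lambda-1)Ax$ and $Kx=\lambda Ww$. As $\lambda\ne0$, the second equation shows that $x\neq 0$. Moreover,

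$$
x^TK^TW^{-1}Kx=\lambda\,x^TK^Tw=\lambda(\lambda-1)\,x^TAx.
$$

Hence $Kx\ne0$ exactly when $\lambda\ne1$, and the quotient in (3.1) equals $\lambda(\lambda-1)$. By (3.2), its values are precisely $\mu_1,\dots,\mu_q$. □

**Remark 3.2.** The open intervals printed in [1, Thm. 4.1] always miss two eigenvalues. Also, the unequal multiplicities of $\lambda$ and $1-\lambda$ envisaged in [1, Remark 4.2] never occur. The surplus of positive eigenvalues comes entirely from the eigenvalue $1$.

**3.2. The block triangular preconditioners.** We now allow any $D\succeq0$. For a nonsingular $q\times q$ matrix $V$, block multiplication gives

$$
\mathscr A=\begin{bmatrix}I&0\\KA^{-1}&SV^{-1}\end{bmatrix}\mathscr P(V),\qquad\text{where}\quad \mathscr P(V)=\begin{bmatrix}A&K^T\\0&-V\end{bmatrix}.
$$

Since $\mathscr P(V)^{-1}\mathscr A$ is similar to $\mathscr A\mathscr P(V)^{-1}$, and $SV^{-1}$ to $V^{-1}S$, we obtain

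$$
\chi_{\mathscr P(V)^{-1}\mathscr A}(\lambda)=(\lambda-1)^n\chi_{V^{-1}S}(\lambda).
\tag{3.4}
$$

The preconditioners of [1, Sect. 4.2] are

$$
\tilde{\mathscr P}_T=\mathscr P(W),\qquad \hat{\mathscr P}_T=\mathscr P(\hat W),\qquad\text{with}\quad \hat W=\begin{bmatrix}S_B&F\\0&\tilde S_C\end{bmatrix}.
$$

When $D=0$, the first is the preconditioner $\mathscr P_T$ of [1, Thm. 4.4].

**Theorem 3.3.** *Under (1.2), the eigenvalues of $\tilde{\mathscr P}_T^{-1}\mathscr A$ are $\mu_1,\dots,\mu_q$ together with $n$ copies of $1$. In particular, they are real, lie in $(0,2)$, and are symmetric about $1$.*

*Proof.* Take $V=W$ in (3.4) and apply Lemma 2.1. □

This gives [1, Thm. 4.4], where the relation $\lambda_1+\lambda_2=2$ is understood for matched pairs of eigenvalues. It also gives [1, Thm. 4.6] and the inclusion in $(0,2)$ of [1, Thm. 4.7].

The rest of this section serves only to replace the two false bounds. Suppose $C\ne0$, factor $A=LL^T$, and put $\hat B=BL^{-T}$ and $\hat C=CL^{-T}$. Let $s_{\min}$ and $s_{\max}$ be the extreme nonzero singular values of $\hat C$. The constants used in [1] are

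$$
\xi=\frac{s_{\min}^2}{\lambda_{\max}(D)+s_{\min}^2},\qquad \eta=\frac{s_{\max}^2}{\lambda_{\min}(D)+s_{\max}^2}.
$$

The columns of $U=\hat B^TS_B^{-1/2}$ form an orthonormal basis of $\operatorname{range}(\hat B^T)$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(\hat C^T)$, and let $c_1\ge\dots\ge c_m$ be the singular values of $\Pi U$. They are the cosines of the principal angles between the two ranges [3], padded with zeros if necessary.

**Theorem 3.4.** *Assume (1.2) and $C\ne0$. The eigenvalues $\tau_1\ge\dots\ge\tau_m$ of $S_B^{-1}F\tilde S_C^{-1}F^T$ lie in $[0,1)$ and satisfy*

$$
\xi c_i^2\le\tau_i\le\eta c_i^2,\qquad i=1,\dots,m.
\tag{3.5}
$$

*The eigenvalues other than $1$ are $1\pm\sqrt{\tau_i}$ for $\tilde{\mathscr P}_T^{-1}\mathscr A$, and $1-\tau_i$ for $\hat{\mathscr P}_T^{-1}\mathscr A$, where $i$ runs over the indices with $c_i>0$.*

*Proof.* We use two standard facts [6]: inversion reverses the ordering of positive definite matrices, and $X\preceq Y$ implies the corresponding inequalities between their ordered eigenvalues.

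The matrix defining the $\tau_i$ is similar to the symmetric matrix $U^THU$, where $H=\hat C^T(D+\hat C\hat C^T)^{-1}\hat C$. For $d>0$, the matrix $\hat C^T(dI+\hat C\hat C^T)^{-1}\hat C$ vanishes on $\ker\hat C$. On $\operatorname{range}(\hat C^T)$ its eigenvalues are $s^2/(d+s^2)$, with $s$ running over the nonzero singular values of $\hat C$. Bounding $D+\varepsilon I$ between $(\lambda_{\min}(D)+\varepsilon)I$ and $(\lambda_{\max}(D)+\varepsilon)I$, and letting $\varepsilon\downarrow0$, we get

$$
\xi\Pi\preceq H\preceq\eta\Pi .
$$

Since $U^T\Pi U$ has eigenvalues $c_i^2$, (3.5) follows. In particular, $\tau_i\ge0$, with equality exactly when $c_i=0$.

Put $t=\lambda-1$. Then

$$
\lambda W-S=\begin{bmatrix}tS_B&-F\\-F^T&t\tilde S_C\end{bmatrix},\qquad
\lambda\hat W-S=\begin{bmatrix}tS_B&tF\\-F^T&t\tilde S_C\end{bmatrix}.
$$

Apply Schur's formula with the lower right block as pivot, and divide by $\det W=\det\hat W$. This gives

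$$
\chi_{W^{-1}S}(\lambda)=t^{p-m}\prod_{i=1}^m(t^2-\tau_i),\qquad
\chi_{\hat W^{-1}S}(\lambda)=t^{p}\prod_{i=1}^m(t+\tau_i).
$$

Both lists of eigenvalues now follow from (3.4), and Lemma 2.1 gives $\tau_i<1$. □

**Remark 3.5.** If $D=0$, then $\xi=\eta=1$ and $\tau_i=c_i^2$. The constant in Theorem 3.1 is therefore $\gamma_*=1-c_1$. This quantifies the dependence on the angle pointed out in [2, Sect. 5.2].

## 4. A counterexample.

Let $n=2$, $m=p=1$, and

$$
A=I_2,\qquad B=\begin{bmatrix}1&0\end{bmatrix},\qquad C=\begin{bmatrix}c&\sqrt{1-c^2}\end{bmatrix},\qquad D=3,\qquad 0<c<1.
$$

Then $S=\begin{bmatrix}1&c\\c&4\end{bmatrix}\succ0$, so (1.2) and all hypotheses of [1, Thms. 4.7 and 4.8] hold. We have $\xi=\eta=\frac14$, $c_1=c$ and $\tau_1=c^2/4$. The spectra and the asserted inclusions are as follows.

| Matrix | Eigenvalues | Set asserted in [1] to contain them |
|---|---|---|
| $\tilde{\mathscr P}_T^{-1}\mathscr A$ | $1,\ 1\pm c/2$ | $(0,1-\sqrt\xi]\cup\{1\}\cup[1+\sqrt\xi,2)=(0,\frac12]\cup\{1\}\cup[\frac32,2)$ |
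| $\hat{\mathscr P}_T^{-1}\mathscr A$ | $1,\ 1,\ 1-c^2/4$ | $\{1\}\cup[1+\xi,1+\eta]=\{1,\frac54\}$ |

Both inclusions fail. The lower estimate in [1, (4.27)] discards an orthogonal projector, and the right-hand side of [1, (4.34)] has the wrong sign.

Letting $c\to0$ shows that no gap around $1$ can depend only on $D$ and the singular values of $\hat C$. Both inequalities in (3.5) are equalities here, so the replacement bounds are sharp.

## 5. Conclusions.

Under (1.2), the eigenvalues of $W^{-1}S$ are positive and symmetric about $1$, and hence lie in $(0,2)$. The preconditioner $\tilde{\mathscr P}_T$ reproduces these eigenvalues. When $D=0$, the preconditioner $\mathscr P_D$ replaces each eigenvalue $\mu$ by the two roots of $\lambda^2-\lambda=\mu$. In both cases all remaining eigenvalues equal $1$. The argument applies to exactly applied preconditioners; for inexact block diagonal variants, see [2].
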